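# A Short Proof of Existence and Uniqueness for the Regularized Cauchy Estimator of Mean and Covariance Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the robust mean-covariance estimator of Sun, Babu, and Palomar, which minimizes a Cauchy loss penalized towards a prior mean and a positive definite prior covariance matrix. They showed that the estimator exists if no proper affine subspace holds more than a prescribed fraction of the samples, and that it is unique if, in addition, the weight of the mean penalty is at least that of the covariance penalty. We give short, self-contained proofs of both statements under the same assumptions. For existence, the condition on the samples is integrated over a family of concentric ellipsoids, which gives an explicit lower bound on the loss. For uniqueness, the excess loss over a stationary point is written as a sum of gaps in Jensen's inequality. We also show that the condition on the samples is necessary for all level sets to be compact, and that uniqueness can fail without the restriction on the weights.**

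***Index Terms*—Cauchy likelihood, existence and uniqueness, Jensen's inequality, robust estimation, shrinkage.**

## I. Introduction

Sample averages are poor estimates of the mean and covariance matrix when the data have heavy tails or contain outliers. Tyler's estimator [1] and the maximum likelihood estimator (MLE) of the Cauchy distribution [2] reduce the influence of distant samples, but they need more samples than dimensions. With a known mean, this requirement can be relaxed by shrinking towards a target [3], [4]. Sun, Babu, and Palomar [5] extended shrinkage to the joint estimation problem by penalizing the Cauchy likelihood, with a weight $\gamma$ for the mean and a weight $\alpha$ for the covariance matrix. Their main result is a counting condition on the samples under which the estimator exists [5, Th. 2] and, if $\gamma\ge\alpha$, is unique [5, Th. 4].

The existence proof in [5] follows the strategy of Kent and Tyler [2]. The problem is lifted by one dimension, and the eigenvalues of the lifted matrix are separated into diverging, bounded, and vanishing ones. The samples and both targets are then located in a flag of eigenvectors, and the order of each factor of the likelihood is determined case by case. The uniqueness proof introduces an auxiliary fixed-point equation and treats $\gamma>\alpha$ and $\gamma=\alpha$ separately, referring to [4] for the latter. We know of no other proof of the full result.

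For related estimators, the shortest proofs we know use geodesic convexity [6]–[9]. One verifies convexity along geodesics, reduces coercivity to growth along geodesic rays, and shows that each ray has positive asymptotic slope. Ševera [10, Sec. 3.2.6] gives a particularly brief version for the unpenalized Cauchy MLE with samples in general position. Recent work covers penalized scatter estimators [11] and matrix-variate $t$-distributions [12], both with a given center. However, the existence theorem of [5] allows $\alpha>\gamma$, and there the loss need not be geodesically convex (see Example 4).

The proofs in this paper rest on two observations.

1. The samples inside an ellipsoid with $m$ sufficiently short axes lie in an affine subspace of codimension $m$. The counting condition therefore gives one inequality for each level of the Mahalanobis distance. Integrating over the levels bounds the loss from below and proves existence.
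2. At a stationary point, the estimating equations turn the excess loss into a weighted sum of Jensen gaps. The weights are nonnegative when $\gamma\ge\alpha$, and uniqueness follows.

The first argument is carried out at one arbitrary parameter value. It needs no lifting, sequences, flags, or convexity of the loss, and it treats all $\alpha,\gamma\ge0$ together. The second treats $\gamma>\alpha$ and $\gamma=\alpha$ together. Neither invokes a result from the papers above.

Several ingredients are borrowed. The integration is the standard layer-cake formula. It takes the place of the telescoping over ordered eigenvalues in [2], [5], and in the work of Bennett, Carbery, Christ, and Tao on Brascamp–Lieb inequalities [13]. The uniqueness proof uses the lifting of [2], [14], and regards the covariance target as a matrix-valued sample in the sense of [8]. Its Jensen step is the tangent-line form of the convexity in [6]–[9]. Certifying an optimum by a decomposition of the identity is familiar from John's ellipsoid [15], the description of equality through eigenspaces has a counterpart in [13, Sec. 9], and growth at infinity is used to obtain strictness in [10].

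Section II defines the estimator and rewrites the counting condition. Section III states the results and examines their assumptions, and Section IV concludes. The two main proofs are in the Appendix.

*Notation:* $\mathbb{S}_{++}^K$ is the set of symmetric positive definite $K\times K$ matrices, and $\lambda_{\min}$, $\lambda_{\max}$ are extreme eigenvalues. The logarithm of a positive definite matrix is taken on its eigenvalues. For real $a$, we write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. A *flat* is a nonempty affine subspace of $\mathbb{R}^K$ (a "hyperplane" in [5]). It is *proper* if its dimension is less than $K$.

## II. Regularized Estimation of Mean and Covariance Matrix

### A. The Shrinkage Estimator

Throughout, we fix integers $K,N\ge1$, samples $\mathbf{x}_1,\ldots,\mathbf{x}_N\in\mathbb{R}^K$ (not necessarily distinct) with empirical distribution $P_N$, a target $(\mathbf{t},\mathbf{T})\in\mathbb{R}^K\times\mathbb{S}_{++}^K$, and weights $\alpha,\gamma\ge0$. For $(\boldsymbol{\mu},\mathbf{R})\in\mathbb{R}^K\times\mathbb{S}_{++}^K$, let

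$$q(\mathbf{x})=1+(\mathbf{x}-\boldsymbol{\mu})^T\mathbf{R}^{-1}(\mathbf{x}-\boldsymbol{\mu}).$$

The estimator of [5] minimizes

$$\begin{aligned}L(\boldsymbol{\mu},\mathbf{R})={}&\frac N2\log\det(\mathbf{R})+\frac{K+1}{2}\sum_{i=1}^N\log q(\mathbf{x}_i)\\&+\alpha\left(K\log\mathrm{Tr}(\mathbf{R}^{-1}\mathbf{T})+\log\det(\mathbf{R})\right)+\gamma\log q(\mathbf{t}).\end{aligned}$$

The target $\mathbf{t}$ enters as one more weighted sample. Accordingly, set

$$\mathbf{x}_0=\mathbf{t},\qquad w_0=2\gamma,\qquad w_1=\cdots=w_N=K+1,\qquad b=N+2\alpha,$$

so that

$$2L(\boldsymbol{\mu},\mathbf{R})=\sum_{i=0}^Nw_i\log q(\mathbf{x}_i)+2\alpha K\log\mathrm{Tr}(\mathbf{R}^{-1}\mathbf{T})+b\log\det(\mathbf{R}).\tag{1}$$

Differentiating in $\boldsymbol{\mu}$ and $\mathbf{R}^{-1}$ shows that the stationary points are the solutions of

$$\begin{aligned}\sum_{i=0}^Nw_i\frac{\mathbf{x}_i-\boldsymbol{\mu}}{q(\mathbf{x}_i)}&=\mathbf{0},\\ \sum_{i=0}^Nw_i\frac{(\mathbf{x}_i-\boldsymbol{\mu})(\mathbf{x}_i-\boldsymbol{\mu})^T}{q(\mathbf{x}_i)}+\frac{2\alpha K\,\mathbf{T}}{\mathrm{Tr}(\mathbf{R}^{-1}\mathbf{T})}&=b\mathbf{R}.\end{aligned}\tag{2}$$

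### B. The Regularity Condition

The condition imposed in [5, Th. 2] is

$$P_N(H)<\frac{(2\alpha+N)\dim(H)+N+2\gamma1_{\{\mathbf{t}\notin H\}}}{(K+1)N}\quad\text{for every proper flat }H.\tag{3}$$

Subtracting the left side from the right side and multiplying by $(K+1)N$ gives

$$\Delta(H)=\sum_{i=0}^Nw_i1_{\{\mathbf{x}_i\notin H\}}+2\alpha K-b\,(K-\dim(H)).\tag{4}$$

This quantity takes finitely many values. Let $\varepsilon$ be its minimum over the proper flats, so that (3) is equivalent to $\varepsilon>0$. The three terms of (4) correspond to the three terms of (1), and the existence proof passes from one to the other by integration.

## III. Existence and Uniqueness of the Regularized Estimator

Denote by $\sigma_1\ge\cdots\ge\sigma_K$ the logarithms of the eigenvalues of $\mathbf{R}^{-1}$.

*Theorem 1:* Under condition (3), there is a constant $C$ such that, on $\mathbb{R}^K\times\mathbb{S}_{++}^K$,

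$$2L(\boldsymbol{\mu},\mathbf{R})\ge\varepsilon\sigma_1^++N\sum_{j=1}^K\sigma_j^-+C.\tag{5}$$

Every level set $\{L\le c\}$ is compact, and $L$ attains its minimum.

*Proof:* See Appendix A. ∎

*Theorem 2:* If condition (3) holds and $\gamma\ge\alpha$, then $L$ has exactly one stationary point, and this point is its unique minimizer.

*Proof:* See Appendix B. ∎

These statements contain Theorems 2 and 4 of [5]. They also include the compactness of the level sets and the uniqueness of the stationary point, on which the convergence analysis of the algorithms in [5] relies.

The rest of this section examines the assumptions and is not needed for the proofs.

*Proposition 3:* All level sets of $L$ are compact if and only if (3) holds. In that case, the coefficient $\varepsilon$ in (5) cannot be increased.

*Proof:* Choose a proper flat $H$ with $\Delta(H)=\varepsilon$ and a point $\boldsymbol{\mu}\in H$. Let $\mathbf{R}_s^{-1}$ have eigenvalue $1$ on the directions parallel to $H$ and $e^s$ on their orthogonal complement. As $s\to+\infty$, $\log q(\mathbf{x}_i)$ is constant if $\mathbf{x}_i\in H$ and equals $s+O(1)$ otherwise. Also, $\log\mathrm{Tr}(\mathbf{R}_s^{-1}\mathbf{T})=s+O(1)$ and $\log\det(\mathbf{R}_s)=-(K-\dim(H))s$. Hence

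$$2L(\boldsymbol{\mu},\mathbf{R}_s)=\varepsilon s+O(1),\qquad\sigma_1=s.$$

If $\varepsilon\le0$, this path stays in a level set and leaves every compact set. If $\varepsilon>0$, Theorem 1 applies, and the path rules out a larger coefficient. ∎

*Example 4:* The assumption $\gamma\ge\alpha$ cannot be removed from Theorem 2. Take $K=2$, $\alpha=2$, $\gamma=0$, $\mathbf{T}=\mathbf{I}$, and the four samples $(\pm1,\pm\delta)$ with $\delta>0$. Condition (3) holds, since a point has mass at most $1/4<1/3$ and a line has mass at most $1/2<1$.

The loss is invariant under reflection in either coordinate axis. The parameters fixed by both reflections have $\boldsymbol{\mu}=\mathbf{0}$ and $\mathbf{R}^{-1}=\mathrm{diag}(a_1,a_2)$, and for them

$$2L=12\log(1+a_1+a_2\delta^2)+8\log(a_1^{-1}+a_2^{-1})\ge12\log(1+a_1)-8\log a_1>0.$$

On the other hand, $\boldsymbol{\mu}=(1,0)$ and $\mathbf{R}=\delta^2\mathbf{I}$ give

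$$2L=6\log2+6\log(2+4\delta^{-2})+8\log(2\delta^2)=4\log\delta+O(1)\quad\text{as }\delta\to0.$$

For small $\delta$, no minimizer is fixed by both reflections, so there are at least two minimizers.

Moreover, by Theorem 1, the restriction of $L$ to the fixed parameters has a minimizer. The gradient of $L$ at that point is both fixed by the reflections and orthogonal to the fixed directions, so it vanishes. Thus $L$ has a stationary point that is not a global minimizer, which is impossible for a geodesically convex function.

## IV. Conclusion

We have reproved the existence of the regularized Cauchy estimator under the counting condition of [5], and its uniqueness when also $\gamma\ge\alpha$. Existence comes from integrating the counting condition, whose smallest slack is the optimal coefficient $\varepsilon$ in (5). Uniqueness comes from one identity, in which $2(\gamma-\alpha)$ is the weight of a Jensen gap.

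## Appendix

### A. Proof for Theorem 1

The nonempty subsets of $\{\mathbf{x}_0,\ldots,\mathbf{x}_N\}$ have finitely many convex hulls, each with nonempty relative interior. We can therefore fix $\rho\in(0,1]$ such that each of them contains a closed ball of radius $\rho$ relative to its own affine hull. Given $(\boldsymbol{\mu},\mathbf{R})$, define

$$\ell_i=\log\left(q(\mathbf{x}_i)/\rho^2\right)\ge0,\qquad m(s)=\#\{j:\sigma_j>s\}.$$

*Lemma 5:* For every $s$, the points $\mathbf{x}_i$ with $\ell_i\le s$ lie in a flat of dimension $K-m(s)$.

*Proof:* We may assume that there is such a point. Let $V$ be the linear subspace parallel to the affine hull of these points, and let $\mathbf{z}$ be the center of the ball in their convex hull. The convex function $q$ is at most $\rho^2e^s$ on that convex hull. Hence every unit vector $\mathbf{v}\in V$ satisfies

$$\rho^2\,\mathbf{v}^T\mathbf{R}^{-1}\mathbf{v}=\frac{q(\mathbf{z}+\rho\mathbf{v})+q(\mathbf{z}-\rho\mathbf{v})}{2}-q(\mathbf{z})\le\rho^2e^s.$$

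So $V$ intersects trivially the $m(s)$-dimensional span of the eigenvectors of $\mathbf{R}^{-1}$ with eigenvalues above $e^s$. Therefore $\dim(V)\le K-m(s)$, and we enlarge the affine hull if necessary. ∎

For $0\le s<\sigma_1^+$ we have $m(s)\ge1$, so the flat $H$ given by Lemma 5 is proper. Every $\mathbf{x}_i$ outside $H$ has $\ell_i>s$, and (4) yields

$$\sum_{i=0}^Nw_i1_{\{\ell_i>s\}}+2\alpha K-b\,m(s)\ge\Delta(H)\ge\varepsilon.$$

Integrate over $0\le s<\sigma_1^+$. The $i$-th indicator integrates to at most $\ell_i$, and $m(s)$ integrates to $\sum_j\sigma_j^+$. Thus

$$\sum_{i=0}^Nw_i\ell_i+2\alpha K\sigma_1^+-b\sum_{j=1}^K\sigma_j^+\ge\varepsilon\sigma_1^+.\tag{6}$$

Since $\sigma_1^-\le\sigma_j^-$ for all $j$ and $b=N+2\alpha$, we also have

$$-2\alpha K\sigma_1^-+b\sum_{j=1}^K\sigma_j^-\ge N\sum_{j=1}^K\sigma_j^-.\tag{7}$$

Finally, inserting $\mathrm{Tr}(\mathbf{R}^{-1}\mathbf{T})\ge\lambda_{\min}(\mathbf{T})e^{\sigma_1}$ into (1) gives

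$$2L\ge\sum_{i=0}^Nw_i\ell_i+2\alpha K\sigma_1-b\sum_{j=1}^K\sigma_j+C,$$

where $C=2(\log\rho)\sum_{i=0}^Nw_i+2\alpha K\log\lambda_{\min}(\mathbf{T})$. Adding (6) and (7) now proves (5).

On a level set, (5) bounds $\sigma_1$ from above and $\sigma_K$ from below, so $\mathbf{R}$ stays in a compact subset of $\mathbb{S}_{++}^K$. The last two terms of (1) are then bounded. The other terms are nonnegative, so $q(\mathbf{x}_1)$ is bounded, and so is $\|\mathbf{x}_1-\boldsymbol{\mu}\|_2^2\le\lambda_{\max}(\mathbf{R})q(\mathbf{x}_1)$. As $L$ is continuous, its level sets are compact and its minimum is attained. ∎

### B. Proof for Theorem 2

By Theorem 1, a stationary point exists. It suffices to show that any stationary point $(\hat{\boldsymbol{\mu}},\hat{\mathbf{R}})$ has a strictly smaller loss than every other point.

With $\mathbf{A}=\hat{\mathbf{R}}^{-1/2}$, apply $\mathbf{x}\mapsto\mathbf{A}(\mathbf{x}-\hat{\boldsymbol{\mu}})$ to $\mathbf{x}_0,\ldots,\mathbf{x}_N,\boldsymbol{\mu}$, and $\mathbf{X}\mapsto\mathbf{A}\mathbf{X}\mathbf{A}$ to $\mathbf{T},\mathbf{R}$. This preserves (3) and changes $L$ by a constant. We may therefore assume $(\hat{\boldsymbol{\mu}},\hat{\mathbf{R}})=(\mathbf{0},\mathbf{I})$.

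As in [2], let $\bar{\mathbf{x}}_i=[\mathbf{x}_i;1]$, $\mathbf{u}=[\mathbf{0};1]$, and

$$\boldsymbol{\Sigma}=\begin{bmatrix}\mathbf{R}+\boldsymbol{\mu}\boldsymbol{\mu}^T&\boldsymbol{\mu}\\\boldsymbol{\mu}^T&1\end{bmatrix}=\begin{bmatrix}\mathbf{I}&\boldsymbol{\mu}\\\mathbf{0}&1\end{bmatrix}\begin{bmatrix}\mathbf{R}&\mathbf{0}\\\mathbf{0}&1\end{bmatrix}\begin{bmatrix}\mathbf{I}&\boldsymbol{\mu}\\\mathbf{0}&1\end{bmatrix}^T.$$

The factorization shows that $(\boldsymbol{\mu},\mathbf{R})\mapsto\boldsymbol{\Sigma}$ is a continuous bijection onto $\{\boldsymbol{\Sigma}\in\mathbb{S}_{++}^{K+1}:\mathbf{u}^T\boldsymbol{\Sigma}\mathbf{u}=1\}$. It also shows that $\det(\boldsymbol{\Sigma})=\det(\mathbf{R})$, that $\bar{\mathbf{x}}_i^T\boldsymbol{\Sigma}^{-1}\bar{\mathbf{x}}_i=q(\mathbf{x}_i)$, and that the upper left block of $\boldsymbol{\Sigma}^{-1}$ is $\mathbf{R}^{-1}$.

Set $w_{N+1}=2\alpha K$, and define the positive semidefinite matrices of trace one

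$$\mathbf{B}_i=\frac{\bar{\mathbf{x}}_i\bar{\mathbf{x}}_i^T}{\|\bar{\mathbf{x}}_i\|_2^2}\quad(0\le i\le N),\qquad\mathbf{B}_{N+1}=\frac1{\mathrm{Tr}(\mathbf{T})}\begin{bmatrix}\mathbf{T}&\mathbf{0}\\\mathbf{0}&0\end{bmatrix}.$$

Then (1) becomes

$$2L(\boldsymbol{\mu},\mathbf{R})-2L(\mathbf{0},\mathbf{I})=\sum_{i=0}^{N+1}w_i\log\mathrm{Tr}(\mathbf{B}_i\boldsymbol{\Sigma}^{-1})+b\,\mathrm{Tr}(\log\boldsymbol{\Sigma}),\tag{8}$$

and stationarity gives

$$\sum_{i=0}^{N+1}w_i\mathbf{B}_i=b\mathbf{I}+2(\gamma-\alpha)\mathbf{u}\mathbf{u}^T.\tag{9}$$

Indeed, (2) at $(\mathbf{0},\mathbf{I})$ gives every entry of (9) except the last diagonal one. That entry follows because both sides have trace $(K+1)N+2\gamma+2\alpha K$.

For $\mathbf{B}\succeq\mathbf{0}$ of trace one and $\mathbf{X}\succ\mathbf{0}$, define

$$J(\mathbf{B},\mathbf{X})=\log\mathrm{Tr}(\mathbf{B}\mathbf{X})-\mathrm{Tr}(\mathbf{B}\log\mathbf{X}).$$

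Write $\mathbf{X}=\sum_\lambda\lambda\boldsymbol{\Pi}_\lambda$, where $\boldsymbol{\Pi}_\lambda$ is the orthogonal projector onto the eigenspace of $\lambda$. The numbers $p_\lambda=\mathrm{Tr}(\mathbf{B}\boldsymbol{\Pi}_\lambda)$ form a probability vector, and

$$J(\mathbf{B},\mathbf{X})=\log\Big(\sum_\lambda p_\lambda\lambda\Big)-\sum_\lambda p_\lambda\log\lambda.$$

By Jensen's inequality, $J\ge0$, with equality if and only if some $p_\lambda$ equals $1$. In particular, *whether $J(\mathbf{B},\mathbf{X})$ vanishes depends on $\mathbf{X}$ only through its eigenspaces.*

Multiply (9) by $\log\boldsymbol{\Sigma}$, take the trace, and use the result to eliminate $b\,\mathrm{Tr}(\log\boldsymbol{\Sigma})$ from (8). Since $\log(\mathbf{u}^T\boldsymbol{\Sigma}\mathbf{u})=0$, we obtain

$$2L(\boldsymbol{\mu},\mathbf{R})-2L(\mathbf{0},\mathbf{I})=\sum_{i=0}^{N+1}w_iJ(\mathbf{B}_i,\boldsymbol{\Sigma}^{-1})+2(\gamma-\alpha)J(\mathbf{u}\mathbf{u}^T,\boldsymbol{\Sigma}).\tag{10}$$

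For $\gamma\ge\alpha$ every term on the right is nonnegative, so $(\mathbf{0},\mathbf{I})$ is a minimizer.

Now let $\boldsymbol{\Sigma}$ represent any minimizer, so that every term on the right of (10) vanishes. For $k=1,2,\ldots$, the matrix $\boldsymbol{\Sigma}^k/(\mathbf{u}^T\boldsymbol{\Sigma}^k\mathbf{u})$ has the same eigenspaces, and hence also represents a minimizer. Its condition number is $(\lambda_{\max}(\boldsymbol{\Sigma})/\lambda_{\min}(\boldsymbol{\Sigma}))^k$. This is bounded in $k$, because the minimizers form a compact set by Theorem 1. Hence $\boldsymbol{\Sigma}$ is a multiple of $\mathbf{I}$, and $\mathbf{u}^T\boldsymbol{\Sigma}\mathbf{u}=1$ forces $\boldsymbol{\Sigma}=\mathbf{I}$, that is, $(\boldsymbol{\mu},\mathbf{R})=(\mathbf{0},\mathbf{I})$. ∎
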